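\documentclass[9pt,technote]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On Convergence to Consensus: A No-Return Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A short proof is given of the theorem of Lorenz and Lorenz that
  arbitrary switching within an equicontinuous, equiproper family of
  averaging maps leads to consensus. One chain of inclusions shows that
  every profile other than a consensus has a neighborhood which no
  solution visits twice, and the theorem follows at once. Neither the
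  Arzel\`a--Ascoli theorem nor limit maps nor convexity are needed. We
  compare the argument with earlier ones, and we show by an example
  that a normalization used tacitly in the original proof cannot be
  dropped.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This note is concerned with groups of agents who repeatedly replace
their positions by averages, in a wide and possibly nonlinear sense.
General conditions under which they reach a consensus are due to Moreau
\cite{Moreau}, Angeli and Bliman \cite{AB}, and Krause \cite{Krause}.
Lorenz and Lorenz \cite[Theorem 2.4]{LL} extended Krause's result from a
single averaging map to arbitrary switching within a family, and from
the convex hull to generalized hulls. Their proof extracts a limit of
the updating maps, shows that it still shrinks hulls, and examines its
action on the limit hull.

We prove their theorem without forming either limit. The idea is that a
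solution which passes close to a non-consensus profile $c$ loses, in the
next step, a definite part of the hull of $c$. Hulls never grow, so the
solution cannot come close to $c$ again. Thus it can accumulate only at
a consensus.

The statements are in Section~\ref{sec:result}.
Section~\ref{sec:comparison} relates the argument to earlier proofs, and
Section~\ref{sec:examples} contains two examples. The proofs, which rely
on no result from the papers cited, form Appendix~\ref{app:proofs}.

\section{Convergence result}
\label{sec:result}
Let $S\subset\R^d$. A \emph{profile} $x=(x^1,\dots,x^n)\in S^n$ lists
the positions of $n$ agents, and it is a \emph{consensus} if
$x^1=\dots=x^n$. Given maps $f_t:S^n\to S^n$, we study the solutions of
\begin{equation}
  \label{eq:sys}
  x(t+1)=f_t(x(t)),\qquad t=0,1,2,\dots
\end{equation}
Let $B$ be the closed unit ball of $\R^d$. The Hausdorff distance
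$d_H(A,A')$ of two nonempty compact sets is the least $r\ge0$ with
$A\subset A'+rB$ and $A'\subset A+rB$. The sign $\subset$ allows
equality.

The hull used in \cite{LL} is the \emph{$y$-convex hull}
\[
  C(x)=\conv\{y^1(x),\dots,y^m(x)\}.
\]
Here $y:S^n\to S^m$ is a generalized barycentric coordinate map, which
means that $y$ is continuous and $x^1,\dots,x^n\in C(x)$. The set $S$ is
assumed to be $y$-convex, so that $C(x)\subset S$. Comparing convex
combinations with equal coefficients gives
$d_H(C(x),C(z))\le\max_j\norm{y^j(x)-y^j(z)}$. Hence $C$ is a hull map
in the following sense, and this is all we use about it.

\begin{defn}
  A \emph{hull map} assigns to each $x\in S^n$ a compact set
  $C(x)\subset S$ which contains $x^1,\dots,x^n$ and depends
  continuously on $x$ with respect to $d_H$. A map $f:S^n\to S^n$ is
  \emph{averaging} if $C(f(x))\subset C(x)$ for all $x$. A family $F$ of
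  averaging maps is \emph{equiproper} if each non-consensus profile $c$
  admits $\delta(c)>0$ with
  \begin{equation}
    \label{eq:equiproper}
    d_H\bigl(C(f(c)),C(c)\bigr)>\delta(c)\quad\text{for all }f\in F.
  \end{equation}
\end{defn}

The last two notions are those of \cite{LL}. Equicontinuity of $F$ is
needed only in the pointwise sense:
$\sup_{f\in F}\norm{f(x)-f(c)}\to0$ as $x\to c$, for each $c\in S^n$.

We call $C$ \emph{normalized} if
\begin{equation}
  \label{eq:normalized}
  C(\gamma,\dots,\gamma)=\{\gamma\}\quad\text{for all }\gamma\in S.
\end{equation}
This convention is implicit in \cite{LL}. It holds for all hulls listed
there, and Step~3 of the proof there uses it when the points $y^j(x)$
are taken to be near $\gamma$ for $x$ near $(\gamma,\dots,\gamma)$.
Without it, convergence is false (Example~\ref{ex:normalization}), so we
make it explicit.

The following lemma is the heart of the matter.

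\begin{lem}[No return]
  \label{lem:noreturn}
  Let $C$ be a hull map and $F$ an equicontinuous, equiproper family of
  averaging maps. Each non-consensus profile $c$ has an open
  neighborhood $U$ in $S^n$ such that every solution of \eqref{eq:sys},
  for every sequence $(f_t)$ in $F$, lies in $U$ for at most one $t$.
\end{lem}

\begin{thm}
  \label{thm:main}
  Let $C$ be a hull map and $F$ an equicontinuous, equiproper family of
  averaging maps. For every sequence $(f_t)$ in $F$ and every
  $x(0)\in S^n$, the solution of \eqref{eq:sys} satisfies the following.
  \begin{enumerate}
  \item[(a)] It stays in a compact subset of $S^n$, and each of its
    accumulation points is a consensus.
  \item[(b)] If $C$ is normalized, there is $\gamma\in S$ with
    $x^i(t)\to\gamma$ for all $i$.
  \end{enumerate}
\end{thm}

For the $y$-convex hull, part (b) is \cite[Theorem 2.4]{LL}. Part (a)
records what remains true if \eqref{eq:normalized} is omitted.

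Two extensions come with the proof. First, the neighborhoods in
Lemma~\ref{lem:noreturn} do not depend on the solution, so the time
needed to reach a given accuracy can be bounded independently of the
switching.

\begin{cor}
  \label{cor:uniform}
  In the situation of Theorem~\ref{thm:main}(b), let $L\subset S$ be
  compact and $\eps>0$. There is $N$, depending only on $C$, $F$, $L$
  and $\eps$, such that every solution with $C(x(0))\subset L$ satisfies
  $\norm{x^i(t)-\gamma}<\eps$ for all $i$ and all $t\ge N$, where
  $\gamma$ is its consensus value.
\end{cor}

Second, deformed hulls need no separate treatment. Let $\phi:T\to S$ be
a homeomorphism of compact subsets of $\R^d$, applied to profiles agent
by agent. If $C$ is a normalized hull map for $S$, then
$x\mapsto\phi^{-1}(C(\phi(x)))$ is one for $T$, because $\phi^{-1}$ is
uniformly continuous. So Theorem~\ref{thm:main} also contains
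\cite[Theorem 2.7]{LL}, without the Lipschitz condition imposed there on
$\phi^{-1}$.

\section{Comparison with earlier proofs}
\label{sec:comparison}
The only earlier proof of the full theorem that we know is the one in
\cite{LL}, which follows the line of Krause \cite{Krause}. It takes an
accumulation point $c$ of the solution and proceeds in three steps.
Step~1 identifies $\bigcap_tC(x(t))$ with $C(c)$ by estimating convex
combinations. Step~2 obtains a limit $g$ of the updating maps from the
Arzel\`a--Ascoli theorem, uses a separate lemma to see that $g$ strictly
shrinks the hull of every non-consensus profile, and proves
$C(g(c))=C(c)$ by passing to a limit of convex coefficients. Step~3
deduces convergence from the nesting of the hulls. Including the lemma,
four subsequences are extracted.

We keep the accumulation point and Step~3. Steps~1 and~2 and their lemma
are replaced by the chain of inclusions \eqref{eq:chain}, which concerns
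two instants of time and a single updating map. Equiproperness is
applied to that map directly, so no property has to be carried over to a
limit.

Arguments of this local kind are familiar when a real-valued function
decreases along solutions, as in Polak's convergence theory for descent
algorithms \cite[Section 1.3]{Polak}. The closest instance for averaging
that we know is due to Matkowski and Pasteczka \cite[Theorem 2]{MP}. For
one continuous map and $d=1$, they show that an iterate would push the
spread $\max_ix^i-\min_ix^i$ below its limit on a whole neighborhood of
a non-consensus accumulation point. Moreau's set-valued Lyapunov theorem
(\cite[Theorem 4]{Moreau}, see also \cite[Theorem 1]{MoreauPre}) allows
time dependence and states the analogue of \eqref{eq:normalized} as a
hypothesis. It requires a real-valued measure of the sets, together with
a lower semicontinuous bound for its decrease. In the present setting
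these would first have to be constructed, since the usual measure, the
diameter, need not decrease strictly (Example~\ref{ex:diameter}).
Lemma~\ref{lem:noreturn} works with the inclusions themselves. Its
conclusion is a version for switched systems of Birkhoff's notion of a
wandering point \cite{Birkhoff}.

\section{Examples and Counterexamples}
\label{sec:examples}
The first example meets every hypothesis written out in
\cite[Theorem 2.4]{LL} but violates \eqref{eq:normalized}. It shows that
no proof can do without some such convention.

\begin{ex}[Agreement without convergence]
  \label{ex:normalization}
  Take $S=[-1,1]$, $n=m=2$ and $y(x)=(-\rho(x),\rho(x))$ with
  $\rho(x)=\max\{|x^1|,|x^2|\}$. Then $C(x)=[-\rho(x),\rho(x)]$, and $S$
  is the union of these hulls. Put
  \[
    f(x)=-\tfrac12\,(x^1+x^2,\;x^1+x^2).
  \]
  We have $\rho(f(x))=\frac12|x^1+x^2|\le\rho(x)$, with equality only if
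  $x^1=x^2$. So $\{f\}$ is an equicontinuous, equiproper family of
  averaging maps. Yet the solution $x(t)=(-1)^t(1,1)$ has no limit.
\end{ex}

The second example shows that the hypotheses do not force the diameter
to drop in each step, even for the ordinary convex hull.

\begin{ex}[Smaller hull, same diameter]
  \label{ex:diameter}
  Take $S=\R^2$, $n=3$ and $C(x)=\conv\{x^1,x^2,x^3\}$. Let $I(x)$ be
  the segment from $x^1$ to $x^2$, let $a(x)=\min\{1,\dist(x^3,I(x))\}$,
  and define the continuous map
  \[
    f(x)=\bigl(x^1,\;x^1,\;x^1+a(x)(x^2-x^1)\bigr).
  \]
  The new hull lies in $I(x)$. It misses $x^3$ if $x^3\notin I(x)$, and
  it is a single point otherwise. Hence $\{f\}$ is equiproper. But an
  equilateral triangle of side $2$ is sent to one of its sides.
\end{ex}

\appendices
\section{Proofs}
\label{app:proofs}
Along any solution, the averaging property gives
\begin{equation}
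  \label{eq:nested}
  x^i(t)\in C(x(t))\subset C(x(s))\quad\text{for all $i$ and all }t\ge s.
\end{equation}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:noreturn}]
  Put $r=\delta(c)/2$. The profiles $c$ and $f(c)$, $f\in F$, lie in the
  compact set $K=C(c)^n$, and $C$ is continuous uniformly at the points
  of $K$.\footnote{That is, there is $\eta>0$ such that
    $d_H(C(z),C(z'))<r$ whenever $z\in K$, $z'\in S^n$ and
    $\norm{z-z'}<\eta$. This is the usual uniform continuity on compact
    sets: the pairs with $d_H(C(z),C(z'))<r$ form an open subset of
    $S^n\times S^n$ which contains the compact set $\{(z,z):z\in K\}$,
    and hence an $\eta$-neighborhood of it.}
  So, by equicontinuity, $c$ has an open neighborhood $U$ such that for
  all $x\in U$ and $f\in F$
  \begin{equation}
    \label{eq:close}
    d_H\bigl(C(x),C(c)\bigr)<r,\quad
    d_H\bigl(C(f(x)),C(f(c))\bigr)<r.
  \end{equation}
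  Suppose that a solution has $x(s),x(t)\in U$ with $s<t$. Using in turn
  the first estimate in \eqref{eq:close}, the nesting \eqref{eq:nested}
  from time $s+1$ on, and the second estimate in \eqref{eq:close}, we
  get
  \begin{equation}
    \label{eq:chain}
    \begin{split}
      C(c)&\subset C(x(t))+rB\\
          &\subset C(f_s(x(s)))+rB\;\subset\; C(f_s(c))+2rB.
    \end{split}
  \end{equation}
  As also $C(f_s(c))\subset C(c)$, this gives
  $d_H(C(f_s(c)),C(c))\le2r=\delta(c)$, contrary to
  \eqref{eq:equiproper}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
  (a) By \eqref{eq:nested} the solution stays in the compact set
  $C(x(0))^n\subset S^n$. Every neighborhood of an accumulation point is
  visited infinitely often, so by Lemma~\ref{lem:noreturn} such a point
  is a consensus.

  (b) By (a) there is an accumulation point
  $(\gamma,\dots,\gamma)\in S^n$, and its hull is $\{\gamma\}$. Given
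  $\eps>0$, continuity of $C$ yields a time $s$ with
  $C(x(s))\subset\gamma+\eps B$. By \eqref{eq:nested},
  $\norm{x^i(t)-\gamma}\le\eps$ for all $i$ and all $t\ge s$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:uniform}]
  The set $M=\{z\in L^n:\diam C(z)\ge\eps\}$ is compact by continuity of
  $C$, and it contains no consensus by \eqref{eq:normalized}. Cover it
  by finitely many, say $N$, neighborhoods from
  Lemma~\ref{lem:noreturn}. Each is visited at most once, so one of the
  profiles $x(0),\dots,x(N)\in L^n$ lies outside $M$. Its hull has
  diameter less than $\eps$. By \eqref{eq:nested} this hull contains all
  $x^i(t)$ with $t\ge N$, and being closed it contains $\gamma$.
\end{IEEEproof}

\begin{thebibliography}{8}
\bibitem{Moreau}
L.~Moreau, ``Stability of multiagent systems with time-dependent
communication links,'' \emph{IEEE Trans. Automat. Control}, vol.~50,
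no.~2, pp.~169--182, 2005.

\bibitem{AB}
D.~Angeli and P.-A. Bliman, ``Stability of leaderless discrete-time
multi-agent systems,'' \emph{Math. Control Signals Systems}, vol.~18,
no.~4, pp.~293--322, 2006.

\bibitem{Krause}
U.~Krause, ``Compromise, consensus, and the iteration of means,''
\emph{Elem. Math.}, vol.~64, no.~1, pp.~1--8, 2009.

\bibitem{LL}
J.~Lorenz and D.~A. Lorenz, ``On conditions for convergence to
consensus,'' arXiv:0803.2211, 2008.

\bibitem{Polak}
E.~Polak, \emph{Computational Methods in Optimization: A Unified
Approach}. Academic Press, 1971.

\bibitem{MP}
J.~Matkowski and P.~Pasteczka, ``Mean-type mappings and invariance
principle,'' arXiv:2005.10623, 2020.

\bibitem{MoreauPre}
L.~Moreau, ``Time-dependent unidirectional communication in multi-agent
systems,'' arXiv:math/0306426, 2003.

\bibitem{Birkhoff}
G.~D. Birkhoff, \emph{Dynamical Systems}. American Mathematical Society,
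1927.
\end{thebibliography}

\end{document}
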